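\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\1}{{\mathbf 1}}
\newcommand{\e}{{\rm e}}
\newcommand{\ov}{\overline}
\newcommand{\var}{{\rm var}}
\newcommand{\HH}{{\rm (H)}}
\allowdisplaybreaks

\begin{document}
\title[Maxima of independent random walks]{Maxima of independent random
walks with a regularly varying hazard rate: limit laws at every growth rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the largest of $p$ independent random walks of length $n$ when $n$
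and $p$ tend to infinity at arbitrary relative speed. The steps have finite
variance and lie in the Gumbel or Fr\'echet maximum domain of attraction. Their
right tail is equivalent to one whose hazard rate is regularly varying with
index $\tau-1$. For $\tau\ge1$ we prove Gumbel convergence for every sequence
$p$. For $0\le\tau<1$ we find a critical sequence $p_n^*$. The limit is Gumbel
if $p/p_n^*\to0$, and it has the same type as for single steps if
$p/p_n^*\to\infty$. If $p/p_n^*$ has a finite positive limit, the limit law is
not max-stable. It is a product of two Gumbel distribution functions with scale
ratio $\tau/(2-\tau)$ if $\tau>0$, and a Gumbel or Fr\'echet law censored from
below if $\tau=0$. For these steps, this removes the growth conditions in the
theorems of Mikosch and Yslas. The centering constants are in general quantiles
of the walk.
\end{abstract}
\maketitle

\section{Introduction}
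Throughout, $X,X_1,X_2,\ldots$ are iid with distribution $F$, tail $\ov F=1-F$,
$\E[X]=0$ and $\var(X)=1$. We write
\[
S_n=X_1+\cdots+X_n\,,\qquad M_n=\max(X_1,\ldots,X_n)\,,\qquad T_n(x)=\P(S_n>x)\,.
\]
Take $p=p_n\to\infty$ independent copies $S_{n1},\ldots,S_{np}$ of $S_n$ and
call the largest one $S_{n,(1)}$. We ask for which $(p_n)$ there are $c_n>0$
and $d_n\in\R$ such that $c_n^{-1}(S_{n,(1)}-d_n)$ and the point processes
\[
N_p=\sum_{i=1}^p\varepsilon_{c_n^{-1}(S_{ni}-d_n)}
\]
converge in distribution, and what the limits are. Here $\varepsilon_x$ is the
unit mass at $x$.

Mikosch and Yslas \cite{MY} answer this question in two ranges.
\begin{itemize}
\item If $p$ is so small that $T_n(x)\sim\ov\Phi(x/\sqrt n)$ at the relevant
levels, $\Phi$ being the standard normal distribution, then the limit is Gumbel
(their Theorem~4.1).
\item If $p$ is so large that $T_n(x)\sim n\ov F(x)$ at these levels, then the
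limit is the Gumbel or Fr\'echet law which attracts $F$ (their Theorems~4.9
and~4.14).
\end{itemize}
These ranges can be far apart. For tails like $\exp(-x^\tau)$, $0<\tau<1$, they
are $\log p\ll n^{\min(\tau/(2-\tau),1/3)}$ and $\log p\gg n^{\tau/(2-2\tau)}$.
For $\tau\ge1$ only the first range exists, and in general it is
$\log p\ll n^{1/3}$.

We treat all sequences $(p_n)$. Our assumption is condition \HH\ of
Section~\ref{sec:H}: $\ov F\sim\e^{-g}$, where $g'$ is regularly varying with
index $\tau-1$ and $xg'(x)$ has a limit in $[2,\infty]$. It covers the regularly
varying, lognormal-type and Weibull-type tails of \cite[Table~1]{MY}, as well as
exponential-type and lighter Weibull-type tails. Under \HH\ we prove the
following.
\begin{itemize}
\item If $\tau\ge1$, the limit is Gumbel for \emph{every} $p\to\infty$
(Theorem~\ref{thm:light}).
\item If $\tau<1$, there is a single critical sequence $(p_n^*)$. The limit is
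Gumbel for $p\ll p_n^*$ and of the type which attracts $F$ for $p\gg p_n^*$.
For $p/p_n^*\to\lambda\in(0,\infty)$ it is not an extreme value distribution
(Theorem~\ref{thm:heavy}). When $0<\tau<1$ this critical limit is
\[
\exp\big(-\lambda\,\e^{-u}-\lambda\,\e^{-u\tau/(2-\tau)}\big)\,,\qquad u\in\R\,.
\]
So the two Gumbel ranges of \cite{MY} extend to within a bounded factor of
$p_n^*$, but they cannot be joined.
\item If $\tau<1/2$ and $\E[|X|^{2+\delta}]<\infty$ for some
$\delta>\tau/(1-\tau)$, the conclusion of \cite[Theorem~4.1]{MY} holds with its
original constants if and only if $p\ll p_n^*$ (Theorem~\ref{thm:normal}).
\end{itemize}
In the first two results the centering is in general a quantile of $S_n$, for
which we give no closed formula. Steps with infinite variance, and tails
violating \HH, are not considered.

Their proofs do not require exact asymptotics of $T_n$. The limit of $N_p$
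depends only on the law of the overshoot $S_n-x$ given $S_n>x$. Logarithmic
estimates show which steps produce the deviation, and conditioning on the
remaining steps then determines the overshoot.

Section~\ref{sec:pre} contains the assumptions and the reduction to overshoots.
The large deviation work is done in Section~\ref{sec:ld}. The limit theorems and
examples follow in Section~\ref{sec:main}, and Section~\ref{sec:related}
compares them with earlier work.

\section{Preliminaries I}\label{sec:pre}
Unspecified limits are taken as $n\to\infty$, and $u\ll v$ means $u/v\to0$. We
often drop the index $n$ from sequences such as $x$, $L$ and $\theta$.

\subsection{Distributions with a regularly varying hazard rate}\label{sec:H}
Our condition has parameters $\tau\ge0$ and $\alpha\in[2,\infty]$.
\begin{itemize}
\item[\HH] $\ov F(x)\sim\e^{-g(x)}$ as $x\to\infty$, where
$g\in C^1[0,\infty)$, the function $h=g'$ is positive and regularly varying with
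index $\tau-1$, and $xh(x)\to\alpha$.
\end{itemize}
If $\alpha<\infty$, then $\tau=0$, and by Karamata's representation \HH\ just
says that $\ov F$ is regularly varying with index $-\alpha$. Lognormal-type
tails have $\tau=0$, $\alpha=\infty$. Weibull-type tails
$cx^\beta\exp(-\kappa x^\tau)$ satisfy \HH\ for any $\tau>0$. The condition is
preserved by centering and scaling, and $F$ need not have a density.

We freely use the uniform convergence theorem, monotone equivalents, Potter's
bounds and Karamata's theorem \cite[Section~1.5]{BGT}. In particular, $g$ is
regularly varying with index $\tau$ and $xh(x)/g(x)\to\tau$. If $\alpha=\infty$,
then $g(x)/\log x\to\infty$, and therefore
\begin{equation}\label{eq:mom}
\E\big[X^k\e^{(1-\eta)g(X)};X>0\big]<\infty\,,\qquad k\ge0\,,\ \eta\in(0,1)\,.
\end{equation}
In this case $1/h(z)=o(z)$ and $\ov F$ is rapidly varying, so that as
$z\to\infty$,
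\begin{equation}\label{eq:mda}
\P\big(h(z)(X-z)>u\mid X>z\big)\to\e^{-u}\,,\quad u\ge0\,,\qquad
\E[X/z\mid X>z]\to1\,.
\end{equation}

\subsection{Point process convergence and local rates of decay}
Let $u_0\ge-\infty$ and let $\mu$ be a measure without atoms on $(u_0,\infty)$.
By Resnick \cite[Theorem~5.3]{Res}, the relation
\begin{equation}\label{eq:tail}
p\,T_n(d_n+c_nu)\to\mu(u,\infty)<\infty\,,\qquad u>u_0\,,
\end{equation}
implies that $N_p$ converges on $(u_0,\infty)$ to ${\rm PRM}(\mu)$, the Poisson
random measure with mean measure $\mu$. Also,
$\P(S_{n,(1)}\le x)=(1-T_n(x))^p$ tends to $\e^{-v}$ if and only if
$pT_n(x)\to v\in[0,\infty]$. We speak of \emph{Gumbel convergence} if
\eqref{eq:tail} holds on $\R$ with limit $\e^{-u}$, and of \emph{Fr\'echet
convergence} if it holds on $(0,\infty)$ with limit $u^{-\alpha}$.

We say that non-increasing functions $A_n$ \emph{have rate $\theta=\theta_n>0$
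at $x=x_n$} if
\begin{equation}\label{eq:rate}
A_n(x+u/\theta)/A_n(x)\to\e^{-u}\,,\qquad u\in\R\,.
\end{equation}
By monotonicity the convergence is locally uniform, so $\theta$ may be replaced
by an equivalent sequence. If $x\theta\to\infty$, it suffices to prove
\eqref{eq:rate} for $u\ge0$ at every $x'\sim x$; for $u<0$ one takes
$x'=x+u/\theta$. The hypotheses under which we establish rates in
Section~\ref{sec:ld} are insensitive to this change of $x$, so we only need to
consider $u\ge0$ there.

Define the quantiles $U_n(p)=\inf\{x:T_n(x)\le1/p\}$. By the central limit
theorem, $U_n(p)\gg\sqrt n$.

\begin{lemma}\label{lem:quant}
If $T_n$ has rate $\theta$ at $d_n=U_n(p)$, then Gumbel convergence holds with
this $d_n$ and $c_n=1/\theta$, and $U_n(\e p)-U_n(p)\sim1/\theta$.
\end{lemma}
\begin{proof}
For each $\delta>0$ we have
$pT_n(d_n)\le1<pT_n(d_n-\delta/\theta)\sim\e^\delta pT_n(d_n)$. Hence
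$pT_n(d_n)\to1$ and $pT_n(d_n+u/\theta)\to\e^{-u}$. The choices $u=1\pm\delta$
give the last claim.
\end{proof}

\section{Preliminaries II: local decay of large deviation probabilities}
\label{sec:ld}
Given a truncation level $L=L_n$, we split $T_n=A_n+B_n$, where
\[
A_n(x)=\P(S_n>x,\ M_n\le L)\,,\qquad B_n(x)=\P(S_n>x,\ M_n>L)\,.
\]

\subsection{Large deviations caused by small steps}
Condition \HH\ is not needed in this subsection. We begin with two standard
facts.

\begin{lemma}\label{lem:basic}
{\rm (1)} Let $0<t\to0$, $c>0$, and $Y=X+k(X)$ with $k$ bounded and
$\E[k(X)]=0$. Then $\E[\e^{tY};X\le c/t]=1+t^2\E[Y^2]/2+o(t^2)$.

{\rm (2)} If $\sqrt n\ll x\ll n$, then
$\P(S_n>x,\ M_n\le\sqrt n)\ge\exp(-(1+o(1))x^2/(2n))$.
\end{lemma}
\begin{proof}
(1) The variable $t^{-2}(\e^{tY}-1-tY)\1(X\le c/t)$ tends to $Y^2/2$ and is
dominated by a multiple of $Y^2$. Since the variance is finite,
$\E[1+t|Y|;X>c/t]=o(t^2)$.

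(2) Fix $K>0$ and split the steps into $j=\lceil x^2/(K^2n)\rceil$ blocks whose
lengths differ by at most one. Then $j\to\infty$, $n/j\to\infty$,
$x/j\sim K\sqrt{n/j}$ and $n\ov F(\sqrt n)\to0$. So the probability that a block
has sum above $x/j$ and no step above $\sqrt n$ tends to $\ov\Phi(K)$. Multiply
over the blocks and use $K^{-2}\log\ov\Phi(K)\to-1/2$ as $K\to\infty$.
\end{proof}

We also use the Cram\'er--Petrov theorem \cite[Chapter~VIII, Theorem~1]{Pet},
for bounded variables only. If $V_\nu$ is a sum of $\nu$ iid copies of a
bounded, centered, non-degenerate variable and $0\le y=o(\sqrt\nu)$, then
\[
\P\big(V_\nu>y\sqrt{\var(V_\nu)}\big)\sim\ov\Phi(y)\exp\big(\nu\chi(y/\sqrt\nu)\big)\,,
\qquad\nu\to\infty\,,
\]
where $\chi$ is analytic near $0$ and $\chi(t)=O(t^3)$. Write
$\Psi_\nu(z)=\P(V_\nu>z)$. Since $\chi'(t)=O(t^2)$, it follows for
$\sqrt\nu\ll z\ll\nu$ that
\begin{equation}\label{eq:CP}
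\log\Psi_\nu(z)\sim-\frac{z^2}{2\var(V_\nu)}\,,\qquad
\Psi_\nu\text{ has rate }\frac{z}{\var(V_\nu)}\text{ at }z\,.
\end{equation}

\begin{proposition}\label{prop:small}
Let $\sqrt n\ll x\ll n$, $a=x/n$ and $L\ge\sqrt n$. Assume that
\begin{equation}\label{eq:small}
\E\big[\e^{(1-\eta)aX};1/a<X\le L\big]=o(a^2)\qquad\text{for every }\eta\in(0,1)\,.
\end{equation}
Then $\log A_n(x)\sim-x^2/(2n)$, and $A_n$ has rate $a$ at $x$.
\end{proposition}
\begin{proof}
Fix a bounded interval $J$ such that $X$ is non-degenerate given $X\in J$. Put
\[
k(y)=(y-\E[X\mid X\in J])\1(y\in J)\,,\quad
\sigma^2=\E[k(X)^2]=\E[Xk(X)]\,,\quad V=\sum_{i=1}^nk(X_i)\,.
\]
For $\zeta\in\R$ and $t=(1-\eta)a$, Lemma~\ref{lem:basic}(1) and
\eqref{eq:small} give
\[
\E\big[\e^{t(X+\zeta k(X))};X\le L\big]
=1+\tfrac12t^2(1+2\zeta\sigma^2+\zeta^2\sigma^2)+o(a^2)\,.
\]
Apply Markov's inequality to $\e^{t(S_n+\zeta V)}\1(M_n\le L)$ and then let
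$\eta\downarrow0$. This yields
\[
\P\big(S_n>x,\ M_n\le L,\ \zeta V\ge\zeta(1+\zeta)\sigma^2x\big)
\le\exp\Big(-\frac{x^2}{2n}\big(1+\zeta^2\sigma^2+o(1)\big)\Big)\,.
\]
The case $\zeta=0$ and Lemma~\ref{lem:basic}(2) prove the first claim. Small
$\zeta$ of both signs show that $V/(\sigma^2x)\to1$ in probability under
$\Q=\P(\,\cdot\mid S_n>x,M_n\le L)$.

Let $\mathcal G$ be generated by the set $\{i\le n:X_i\in J\}$ and the values of
the other steps, and let $\nu$ be the size of this set. For large $n$, the event
$\{M_n\le L\}$ and the variable $z=x-(S_n-V)$ are $\mathcal G$-measurable. Under
$\Q$, given $\mathcal G$, the variable $V$ is distributed as $V_\nu$ conditioned
on $V_\nu>z$, where the summands have the law of $k(X)$ given $X\in J$. Since
$\log A_n(x)=o(n)$, Hoeffding's inequality gives $\nu/n\to\P(X\in J)$, that is
$\var(V_\nu)/n\to\sigma^2$, in $\Q$-probability.

Let $0<\delta<1/2$. On the event $\{z<(1-2\delta)\sigma^2x\}$,
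\[
\Q\big(V>(1-\delta)\sigma^2x\mid\mathcal G\big)\le
\frac{\Psi_\nu((1-\delta)\sigma^2x)}{\Psi_\nu((1-2\delta)\sigma^2x)}\,,
\]
which tends to $0$ in probability by \eqref{eq:CP}. So this event has vanishing
$\Q$-probability. As $z<V$, we obtain $z/(\sigma^2x)\to1$ in $\Q$-probability.
For $u\ge0$, \eqref{eq:CP} and bounded convergence now give
\[
A_n(x+u/a)/A_n(x)=\E_\Q\big[\Psi_\nu(z+u/a)/\Psi_\nu(z)\big]\to\e^{-u}\,.\qedhere
\]
\end{proof}

\subsection{Large deviations caused by large steps}
The next result allows any number of large steps. For $\theta=\theta_n>0$ and
$\delta>0$ put
\[
Z=\sum_{i=1}^nX_i\1(X_i>L)\,,\qquad
Z_\delta=\sum_{i=1}^nX_i\1\big(X_i>2L,\ |h(X_i)/\theta-1|\le\delta\big)\,.
\]

\begin{proposition}\label{prop:large}
Assume \HH\ with $\alpha=\infty$. Let $L\to\infty$ and
$\Q=\P(\,\cdot\mid S_n>x,M_n>L)$. If $Z_\delta/Z\to1$ in $\Q$-probability for
every $\delta>0$, then $B_n(x+u/\theta)/B_n(x)\to\e^{-u}$ for $u\ge0$.
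\end{proposition}
\begin{proof}
Let $\Q'$ have density $nX_1\1(X_1>L)/Z$ with respect to $\Q$. By
exchangeability, $\Q'$ is a probability measure, $S_n$ has the same law under
$\Q$ and $\Q'$, and
\begin{equation}\label{eq:pick}
\Q'\big(X_1>2L,\ |h(X_1)/\theta-1|\le\delta\big)=\E_\Q[Z_\delta/Z]\to1\,.
\end{equation}
Put $z=\max(L,\,x-X_2-\cdots-X_n)$ and $Z'=\sum_{i=2}^nX_i\1(X_i>L)$. Under
$\Q'$, given $X_2,\ldots,X_n$, the law of $X_1$ is proportional to
$y(y+Z')^{-1}\1(y>z)F(dy)$. The weight $y/(y+Z')$, divided by its value at $z$,
lies in $[1,y/z]$. By \eqref{eq:mda}, this law is within $o(1)$ in total
variation of the law of $X$ given $X>z$, uniformly in $z\ge L$ and $Z'\ge0$.

Hence, under $\Q'$, $h(z)(X_1-z)$ is asymptotically standard exponential and
$X_1/z\to1$ in probability. By \eqref{eq:pick}, $h(z)/\theta\to1$ in probability
and $\Q'(z>L)\to1$. Finally, $X_1-z=S_n-x$ on $\{z>L\}$.
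\end{proof}

\subsection{Large deviations for $\tau\ge1$}
\begin{proposition}\label{prop:light}
Assume \HH\ with $\tau\ge1$, and let $x\gg\sqrt n$. Every subsequence has a
further subsequence along which $T_n$ has a rate at $x$.
\end{proposition}
\begin{proof}
Put $a=x/n$, $m=\min_{a\le y\le x}h(y)$ and
$h_\infty=\liminf_{y\to\infty}h(y)$. We may assume that $a$ and $a/m$ converge
in $[0,\infty]$; let $s=\lim a/m$. If $h_\infty>0$, then $m$ is bounded away
from $0$. If $h_\infty=0$ and $a$ is bounded, then $\tau=1$ and $m\to0$. Hence
the following four cases are exhaustive.

\smallskip\noindent
\emph{Case 1: $a\to0$ and $s\le1$. The rate is $a$.}
On $[a,x]$ we have $g(y)\ge g(a)+m(y-a)=my-O(1)$. Thus $ay\le(1+o(1))g(y)$
uniformly on $[1/a,x]$. For $L=x$ the expectation in \eqref{eq:small} is
therefore at most $a^2\E[X^2\e^{(1-\eta/2)g(X)};X>1/a]$, which is $o(a^2)$ by
\eqref{eq:mom}. So Proposition~\ref{prop:small} applies. The term $B_n$ is
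negligible, because
\[
B_n\le n\ov F(x)=\e^{-(1+o(1))g(x)}\le\e^{-(1+o(1))x^2/n}\,.
\]

\smallskip\noindent
\emph{Case 2: $a\to a_0\in(0,\infty)$ and $h_\infty>0$.}
Now $\varphi(t)=\E[\e^{tX}]$ is finite for small $t>0$. On $[0,\infty)$ the
function $ta_0-\log\varphi(t)$ is upper semicontinuous, is positive for small
$t>0$, and tends to $-\infty$. Let $t_0>0$ maximize it. We show that the rate
is $t_0$. Cram\'er's theorem \cite[Theorem~2.2.3]{DZ}, whose rate function is
here finite and continuous on $(0,\infty)$, states that
$T_n(x)=\e^{-t_0x+o(n)}\varphi(t_0)^n$.

Let $\widetilde F(dy)=\e^{t_0y}F(dy)/\varphi(t_0)$, and let $\nu$ count the
steps in a fixed interval $\Delta$. Changing the step law to $\widetilde F$ and
using Hoeffding's inequality, we get
\[
\P\big(S_n>x,\ |\nu/n-\widetilde F(\Delta)|>\delta\big)
\le2\e^{-t_0x}\varphi(t_0)^n\e^{-2n\delta^2}=o(T_n(x))\,.
\]
By exchangeability, $\P(X_1\in\Delta\mid S_n>x)\to\widetilde F(\Delta)$. Applied
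to $n+1$ steps and the level $x+y_0$, with $y_0$ fixed, this reads
\[
\int_\Delta r_n(y)\,F(dy)\to\int_\Delta\e^{t_0y}\,F(dy)\,,\qquad
r_n(y)=\varphi(t_0)\frac{T_n(x+y_0-y)}{T_{n+1}(x+y_0)}\,.
\]
Fix $\delta>0$. Since $h_\infty>0$, both $(y-\delta,y]$ and $(y,y+\delta]$ have
positive $F$-measure for all large $y$. As $r_n$ is non-decreasing, the limit
points of $r_n(y)$ then lie between $\e^{t_0(y-\delta)}$ and
$\e^{t_0(y+\delta)}$. Given $u$, choose $y_0$ large. The limit points of
$T_n(x+u)/T_n(x)=r_n(y_0-u)/r_n(y_0)$ are within a factor $\e^{2t_0\delta}$ of
$\e^{-t_0u}$. Now let $\delta\downarrow0$.

\smallskip\noindent
\emph{Case 3: $\tau>1$ and $a\to\infty$. The rate is $h(a)$.}
We have $T_n(x)\ge\ov F(a)^n=\e^{-(1+o(1))ng(a)}$. By \eqref{eq:mom} and
Markov's inequality with small $\eta$, for each $\delta>0$,
\begin{equation}\label{eq:cost}
\P\Big(\sum_{i=1}^ng(X_i^+)>(1+\delta)ng(a)\Big)
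\le\e^{O(n)-(1-\eta)(1+\delta)ng(a)}=o(T_n(x))\,.
\end{equation}
For each $\delta>0$ there is $c>0$ such that, uniformly in $y\ge0$,
\[
g(ay)/g(a)\ge1+\tau(y-1)+c\,(1+y)\1(|y-1|>\delta)-o(1)\,.
\]
For bounded $y$ this follows from uniform convergence to the strictly convex
function $y^\tau$, and for large $y$ from Potter's bounds. Average the
inequality over $y=X_i^+/a$, $i\le n$. These numbers have mean at least $1$ when
$S_n>x$. So, by \eqref{eq:cost},
$x^{-1}\sum_iX_i^+\1(|X_i^+/a-1|>\delta)\to0$ in probability given $S_n>x$.
Proposition~\ref{prop:large} applies with $L=a/3$ and $\theta=h(a)$, and
$T_n=B_n$ on $[x,\infty)$.

\smallskip\noindent
\emph{Case 4: $\tau=1$, and either {\rm(a)} $a\to\infty$, or {\rm(b)} $a$ is
bounded, $h_\infty=0$ and $s>1$. The rate is $\theta=m$.}
Here $h$ is slowly varying and $g(y)\sim yh(y)$. In (a), $s=\infty$ because
$m\le h(a)=o(a)$. Choose $y^*\in[a,x]$ with $h(y^*)=\theta$. In both subcases
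$y^*\to\infty$, and so $x\theta\ge y^*h(y^*)\to\infty$.

Let $j=\lfloor x/y^*\rfloor\in[1,n]$, so that $y^*\le x/j\le2y^*$. The first $j$
steps all exceed $(1-1/s)x/j$ with probability $\exp(-x\theta(1-1/s+o(1)))$. The
other steps have sum at least $x/s$ with probability at least
$\exp(-x\theta(1/(2s)+o(1)))$. For $s=\infty$ this holds since
$\inf_{i\ge0}\P(S_i\ge0)>0$. For $s<\infty$ it follows from
Lemma~\ref{lem:basic}(2), since then $j\ll x\ll n$. Therefore
\begin{equation}\label{eq:low}
T_n(x)\ge\exp\big(-x\theta(1-1/(2s)+o(1))\big)\,.
\end{equation}
In particular, $\P(M_n>2x)\le\e^{-(2+o(1))x\theta}=o(T_n(x))$.

In (a) choose $L\to\infty$ with $L\ll a$ and $h/h(a)\to1$ uniformly on $[L,a]$.
In (b) let $L=1/\theta$. In both subcases $h\ge(1-o(1))\theta$ on $(L,2x]$. Fix
$\delta>0$, call $y\in(L,2x]$ \emph{bad} if $h(y)>(1+\delta)\theta$, and let $W$
be the sum of the bad steps. For $\eta\in(0,1)$ and large $n$,
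\[
\psi(y):=(1-\eta)\theta y\,\big(1+\delta\1(y\text{ is bad})\big)\le(1-\eta/2)g(y)\,,
\qquad L<y\le2x\,.
\]
We claim that, for $r=0$ in (a) and for any fixed $r>0$ in (b),
\begin{equation}\label{eq:mgf4}
\E\big[\e^{(1-\eta)\theta(r(S_n-Z)+Z+\delta W)};M_n\le2x\big]
\le\exp\big(x\theta(r^2/(2s)+o(1))\big)\,.
\end{equation}
The left-hand side is a product of $n$ equal factors. In (a) each is at most
$1+\E[\psi(X)\e^{\psi(X)};L<X\le2x]=1+O(\theta)$ by \eqref{eq:mom}, and
$n\theta\ll x\theta$. In (b) each is at most $1+r^2\theta^2/2+o(\theta^2)$ by
Lemma~\ref{lem:basic}(1) and \eqref{eq:mom}, and
$n\theta^2=x\theta(1/s+o(1))$. This proves \eqref{eq:mgf4}.

In (a), $S_n-Z\le nL\ll x$, so $S_n>x$ implies $Z\ge(1-o(1))x$. Take $r=0$ in
(a) and $r=1$ in (b). For $\delta'>0$, Markov's inequality gives
\[
\P(S_n>x,\ W>\delta'x,\ M_n\le2x)\le
\exp\big(-x\theta\big((1-\eta)(1+\delta\delta')-1/(2s)+o(1)\big)\big)\,.
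\]
For small $\eta$ this is $o(T_n(x))$ by \eqref{eq:low}. So $W/x\to0$ in
probability given $S_n>x$.

In (b), fix $v\in(1/s,1)$ and take $r=1+\zeta$, with $\zeta>0$ so small that
\[
1+\zeta v-(1+\zeta)^2/(2s)>1-1/(2s)\,.
\]
The same argument gives $\P(S_n>x,\ S_n-Z>vx)=o(T_n(x))$. Thus in both subcases
$Z/x$ exceeds a positive constant with conditional probability tending to one.
In particular $T_n(x)\sim B_n(x)$.

Finally, the steps in $(L,2L]$ have sum at most $2nL\ll x$ in (a). In (b) they
are bad, since $h(y)/\theta\ge yh(y)/2\to\infty$ on this interval. Hence
$Z_\delta/Z\to1$ in probability given $S_n>x$, and Proposition~\ref{prop:large}
applies.
\end{proof}

\subsection{Large deviations for $\tau<1$}\label{sec:heavy}
In this subsection we assume \HH\ with $0\le\tau<1$. Define
\[
\xi=\frac\tau{2-\tau}\,,\qquad y_c=1-\xi\,,\qquad
\rho_c=(2-\tau)y_c^{\tau-1}\,,\qquad\epsilon_0=6^{-1/(1-\tau)}\le y_c/6\,,
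\]
and, for $x\ge\sqrt n$,
\[
w_n(x)=g(x)-\log n\,,\qquad\rho_n(x)=\frac{x^2}{n\,w_n(x)}\,.
\]
Since the variance is finite, $w_n(\sqrt n)\to\infty$. Moreover,
$xh(x)/w_n(x)\to\tau$ uniformly in $x\ge\sqrt n$. Indeed, $w_n\sim g$ uniformly
if $\alpha=\infty$, and $xh(x)$ is bounded otherwise. Consequently, for
$x\gg\sqrt n$ and fixed $y>0$,
\begin{equation}\label{eq:scale}
n\ov F(yx)=\e^{-(y^\tau+o(1))w_n(x)}\,,\qquad
h(yx)=(\tau y^{\tau-1}+o(1))\,w_n(x)/x\,.
\end{equation}
Also $d\log\rho_n(x)/d\log x\to2-\tau$ uniformly, and $\rho_n(\sqrt n)\to0$. So
for large $n$ there is a unique $b_n>\sqrt n$ with $\rho_n(b_n)=\rho_c$, that is
\begin{equation}\label{eq:bn}
b_n^2=\rho_c\,n\,(g(b_n)-\log n)\,.
\end{equation}
We have $\sqrt n\ll b_n\ll n$, and $\rho_n(x)\to\rho_cs^{2-\tau}$ whenever
$x/b_n\to s\in[0,\infty]$.

On the scale $w_n(x)$, the cost of reaching $x$ with one step of size $yx$ is
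\[
f_\rho(y)=y^\tau+\rho\,(1-y)_+^2/2\,,\qquad y>0\,,
\]
where $\rho=\lim\rho_n(x)$ and $\infty\cdot0=0$. Without a large step the cost
is $\rho/2$. On $(0,1]$ the function $2y^{\tau-1}/(2-y)$ has minimum
$\rho_c\le2$, attained only at $y_c$. Hence $f_\rho>\rho/2$ everywhere if
$\rho<\rho_c$. If $\rho\ge\rho_c$, then $\min f_\rho\le\rho/2$, with equality
only for $\rho=\rho_c$.

For $\rho\in[\rho_c,\infty]$, the function $f_\rho$ has a unique minimizer
$y(\rho)$ in $(0,1]$. If $\tau=0$ or $\rho=\infty$, it is $1$. Otherwise
$f_\rho'$ is strictly convex on $(0,1]$, positive at both ends and non-positive
at $y_c$, and $y(\rho)$ is its larger zero. In all cases
$y(\rho)\ge y(\rho_c)=y_c$, and $y(\cdot)$ is continuous on $[\rho_c,\infty]$.

\begin{lemma}\label{lem:trunc}
Let $x\gg\sqrt n$, $w=w_n(x)$, $L\sim\epsilon_0x$ and $0<t\le3w/x$. Then $t\to0$
and $n\E[\e^{tX};1/t<X\le L]=o(1+nt^2)$.
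\end{lemma}
\begin{proof}
We have $t\le3g(x)/x\to0$. Let $\alpha=\infty$. Since $g(y)/y$ is regularly
varying with negative index, $ty/g(y)\le3\epsilon_0^{1-\tau}+o(1)\le2/3$ on
$(1/t,L]$. The expectation is thus at most
$t^2\E[X^2\e^{2g(X)/3};X>1/t]=o(t^2)$. If $\alpha<\infty$, Potter's bounds give
\begin{equation}\label{eq:potter}
n\E[\e^{tX};1/t<X\le L]\le\e^{tL}\,n\ov F(x/(3w))
=O(\e^{tL}w^{\alpha+1}\e^{-w})\le\e^{-(1/2+o(1))w}\,,
\end{equation}
which tends to zero.
\end{proof}

\begin{proposition}\label{prop:heavy}
Let $x\gg\sqrt n$, $\rho_n(x)\to\rho\in[0,\infty]$ and
$L\sim\epsilon_0\max(x,b_n)$.
\begin{enumerate}
\item If $\rho\le\rho_c$, then $\log A_n(x)\sim-x^2/(2n)$ and $A_n$ has rate
$x/n$ at $x$.
\item Let $\rho\ge\rho_c$. Then $\log B_n(x)\sim-f_\rho(y(\rho))\,w_n(x)$. If
$\alpha<\infty$, then $B_n(x)\sim n\ov F(x)$. If $\alpha=\infty$, then $B_n$ has
rate $h(y(\rho)x)$ at $x$.
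\item $B_n(x)\ll A_n(x)$ if $\rho<\rho_c$, and $A_n(x)\ll B_n(x)$ if
$\rho>\rho_c$.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) Here $L\sim\epsilon_0b_n$ and $x/n\le(\rho_c+o(1))w_n(b_n)/b_n$.
Lemma~\ref{lem:trunc}, applied at the level $b_n$ with $t=x/n$, gives
\eqref{eq:small}. Now use Proposition~\ref{prop:small}.

For (2) and (3) we need upper bounds. Suppose for the moment that
$\rho\in(0,\infty]$ and $L\sim\epsilon_0x$. Put $w=w_n(x)$ and
$I(u)=\max_{0\le r\le3}(ru-r^2/(2\rho))$. For $t=rw/x$ we have
$nt^2=r^2w/\rho_n(x)$. So Lemmas~\ref{lem:basic}(1) and~\ref{lem:trunc} and
Markov's inequality show that, for fixed $k\ge0$ and $u\in\R$,
\begin{equation}\label{eq:bulk}
\P(S_{n-k}>ux,\ M_{n-k}\le L)\le\e^{-(I(u)+o(1))w}\,.
\end{equation}
Let $K$ be the number of steps above $L$, and let $\mathbf Y$ list the values
$\min(X_i/x,2)$ of these steps. For $k\ge1$ and closed
$C\subset[\epsilon_0/2,2]^k$,
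\begin{equation}\label{eq:ldp}
\limsup_{n\to\infty}\frac1w\log\P(S_n>x,\ K=k,\ \mathbf Y\in C)
\le-\min_{\mathbf y\in C}\Big\{\sum_jy_j^\tau+I\Big(1-\sum_jy_j\Big)\Big\}\,.
\end{equation}
To see this, cover $C$ by finitely many cubes of side $2\delta$ centered at
points $\mathbf y\in C$. The probability for one cube is at most
$\prod_jn\ov F((y_j-\delta)x)$. If $u=1-\sum_j(y_j+\delta)>0$, this bound may be
multiplied by the probability in \eqref{eq:bulk}; otherwise $I(u)=0$. Now use
\eqref{eq:scale} and let $\delta\downarrow0$. Since
$\P(K\ge k)\le(n\ov F(L))^k=\e^{-(k\epsilon_0^\tau+o(1))w}$, only finitely many
values of $k$ matter.

With $v=\sum_jy_j$, the expression in braces is at least $v^\tau+I(1-v)$, and
strictly larger if $k\ge2$. If $\rho(1-v)\le3$, then
$v^\tau+I(1-v)=f_\rho(v)$. Otherwise $I(1-v)\ge3(1-v)/2$, and so
$v^\tau+I(1-v)>1=f_\rho(1)$.

(2) Let $y=y(\rho)$. Counting only outcomes with exactly one step above $L$, we
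get
\[
B_n(x)\ge n\ov F(yx)\,\P\big(S_{n-1}\ge(1-y)x,\ M_{n-1}\le L\big)
\ge\e^{-(f_\rho(y)+o(1))w}\,.
\]
If $y<1$, then $x=O(b_n)\ll n$ and we have used Lemma~\ref{lem:basic}(2). If
$y=1$, the last probability tends to $1/2$.

The expression in braces in \eqref{eq:ldp} is at least $f_\rho(y)$, which proves
the logarithmic asymptotics. Equality requires $k=1$, and also $y_1=y$ if
$\tau>0$, or $y_1\ge1$ if $\tau=0$. Thus under
$\Q=\P(\,\cdot\mid S_n>x,M_n>L)$ we have $K=1$ and $M_n>(y-\delta)x$ with
probability tending to one, for every $\delta>0$. If $\alpha=\infty$, then even
\begin{equation}\label{eq:loc}
\Q\big(K=1,\ |M_n/x-y(\rho)|\le\delta\big)\to1\,.
\end{equation}
For $\tau>0$ this has just been shown. For $\tau=0$ it follows from
$n\ov F((1+\delta)x)\ll n\ov F(x)=O(B_n(x))$. As $y>2\epsilon_0$,
Proposition~\ref{prop:large} gives the rate $h(yx)$.

If $\alpha<\infty$, we have shown that
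$B_n(x)\le(1+o(1))n\ov F((1-\delta)x)$. Conversely,
\[
B_n(x)\ge n\ov F((1+\delta)x)\,\P(S_{n-1}\ge-\delta x,\ M_{n-1}\le L)
\sim n\ov F((1+\delta)x)\,.
\]
Let $\delta\downarrow0$ and use regular variation.

(3) If $\rho>\rho_c$, then $I(1)\ge\min(\rho,3)/2>f_\rho(y(\rho))$, so
$A_n(x)\ll B_n(x)$ by \eqref{eq:bulk} and (2). If $0<\rho<\rho_c$, lowering $L$
to $\epsilon_0x$ only increases $B_n$. As $f_\rho>\rho/2$, \eqref{eq:ldp} gives
$B_n(x)\le\e^{-(\rho/2+c)w}$ for some $c>0$, whereas
$A_n(x)=\e^{-(\rho/2+o(1))w}$ by (1). If $\rho=0$, then
$B_n(x)\le n\ov F(L)=\e^{-(\epsilon_0^\tau+o(1))w_n(b_n)}$, whereas
$\log A_n(x)=o(w_n(b_n))$ by (1).
\end{proof}

From now on $L=\epsilon_0b_n$ unless stated otherwise. We define the
\emph{critical level} and the \emph{critical number of walks} by
\begin{equation}\label{eq:crit}
x_n^*=\inf\{x\ge b_n/2:B_n(x)\ge A_n(x)\}\,,\qquad p_n^*=1/A_n(x_n^*)\,.
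\end{equation}

\begin{lemma}\label{lem:cross}
We have $x_n^*\sim b_n$, $B_n(x_n^*)\sim1/p_n^*$ and
$\log p_n^*\sim b_n^2/(2n)$. If $x\sim b_n$, then locally uniformly in $u\in\R$,
\begin{equation}\label{eq:two}
\frac{A_n(x+un/b_n)}{A_n(x)}\to\e^{-u}\,,\qquad
\frac{B_n(x+un/b_n)}{B_n(x)}\to\e^{-\xi u}\,.
\end{equation}
If in addition $(x-x_n^*)b_n/n\to v\in[-\infty,\infty]$, then
$B_n(x)/A_n(x)\to\e^{(1-\xi)v}$.
\end{lemma}
\begin{proof}
By \eqref{eq:scale} and \eqref{eq:bn},
\begin{equation}\label{eq:xi}
n\,h(y_cb_n)/b_n\to\tau y_c^{\tau-1}/\rho_c=\xi\,.
\end{equation}
So \eqref{eq:two} follows from parts (1) and (2) of
Proposition~\ref{prop:heavy}. By part (3), for small $\delta>0$ and large $n$ we
have $B_n<A_n$ on $[b_n/2,(1-\delta)b_n]$ and $B_n>A_n$ at $(1+\delta)b_n$. For
the latter, note that lowering $L$ increases $B_n$ and decreases $A_n$. Thus
$x_n^*\sim b_n$, and part (1) gives $\log p_n^*$. By right-continuity and
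$n/b_n\to\infty$,
\[
A_n(x_n^*)\le B_n(x_n^*)\le B_n(x_n^*-1)<A_n(x_n^*-1)\sim A_n(x_n^*)\,.
\]
This also gives the last claim for finite $v$. Relation \eqref{eq:two} holds
along every sequence equivalent to $b_n$, hence uniformly between $x$ and
$x_n^*$. In this range a shift by $n/b_n$ multiplies $B_n/A_n$ by
$\e^{1-\xi}+o(1)$. Iterating the shift settles the cases $v=\pm\infty$.
\end{proof}

\section{Main results}\label{sec:main}
Recall that $\E[X]=0$ and $\var(X)=1$.

\subsection{Gumbel convergence at every growth rate for $\tau\ge1$}
\begin{theorem}\label{thm:light}
Assume \HH\ with $\tau\ge1$. For every integer sequence $p\to\infty$, Gumbel
convergence holds with
\begin{equation}\label{eq:const}
d_n=U_n(p)\,,\qquad c_n=U_n(\e p)-U_n(p)\,.
\end{equation}
Thus $N_p$ converges to ${\rm PRM}(\e^{-u}du)$ on $\R$, and
$\P(S_{n,(1)}\le d_n+c_nu)\to\exp(-\e^{-u})$ for all $u\in\R$.
\end{theorem}
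\begin{proof}
Apply Proposition~\ref{prop:light} to $x=U_n(p)$. By Lemma~\ref{lem:quant},
every subsequence has a further subsequence along which
$pT_n(d_n+c_nu)\to\e^{-u}$ for all $u$.
\end{proof}
The asymptotic value of $1/c_n$ is the rate found in the relevant case of the
proof of Proposition~\ref{prop:light}.

\subsection{Gumbel, Fr\'echet and critical limits for $\tau<1$}
\begin{theorem}\label{thm:heavy}
Assume \HH\ with $0\le\tau<1$. Let $\xi=\tau/(2-\tau)$, and let $b_n$, $x_n^*$
and $p_n^*$ be given by \eqref{eq:bn} and \eqref{eq:crit}. Suppose that
$p\to\infty$ and $p/p_n^*\to\lambda\in[0,\infty]$.
\begin{enumerate}
\item If $\lambda=0$, Gumbel convergence holds with $d_n=U_n(p)$ and
$c_n=\sqrt{n/(2\log p)}$.
\item If $0<\lambda<\infty$, then $c_n^{-1}(S_{n,(1)}-d_n)$ converges in
distribution to the law $G$ given by
\[
\begin{array}{llll}
\tau>0: & c_n=n/b_n\,, & d_n=x_n^*\,, &
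G(u)=\exp(-\lambda\e^{-u}-\lambda\e^{-\xi u})\,;\\[1mm]
\tau=0,\ \alpha=\infty: & c_n=1/h(b_n)\,, & d_n=x_n^*\,, &
G(u)=\exp(-\lambda\e^{-u})\,\1(u\ge0)\,;\\[1mm]
\alpha<\infty: & c_n=b_n\,, & d_n=0\,, &
G(u)=\exp(-\lambda u^{-\alpha})\,\1(u\ge1)\,.
\end{array}
\]
On $\R$, $(0,\infty)$ and $(1,\infty)$, respectively, $N_p$ converges to
${\rm PRM}(\mu)$ with $\mu(u,\infty)=-\log G(u)$.
\item Let $\lambda=\infty$. If $\alpha=\infty$, Gumbel convergence holds with
$d_n=U_n(p)$ and $c_n=1/h(y_nd_n)$, where $y_n=y(\max(\rho_c,\rho_n(d_n)))$. If
$\alpha<\infty$, Fr\'echet convergence holds with $d_n=0$ and any $c_n$ such
that $np\ov F(c_n)\to1$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:cross}, for every $u\in\R$,
\begin{equation}\label{eq:window}
pA_n(x_n^*+un/b_n)\sim\frac p{p_n^*}\,\e^{-u}\,,\qquad
pB_n(x_n^*+un/b_n)\sim\frac p{p_n^*}\,\e^{-\xi u}\,.
\end{equation}

(1) By \eqref{eq:window}, $(d_n-x_n^*)b_n/n\to-\infty$. Passing to subsequences,
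we may assume that $d_n/b_n\to s\le1$. Fix $u$ and put $x=d_n+un/d_n\sim d_n$.
Then $T_n(x)\sim A_n(x)$, by Proposition~\ref{prop:heavy}(3) if $s<1$ and by
Lemma~\ref{lem:cross} if $s=1$. Proposition~\ref{prop:heavy}(1) shows that $T_n$
has rate $d_n/n$ at $d_n$, so Lemma~\ref{lem:quant} applies. Moreover,
$\log p\sim-\log A_n(d_n)\sim d_n^2/(2n)$, whence $n/d_n\sim c_n$.

(2) For $\tau>0$, add the two relations in \eqref{eq:window}.

Let $\tau=0$ and $\alpha=\infty$. Then $c_n\gg n/b_n$ by \eqref{eq:xi}. By
\eqref{eq:window} and monotonicity, $pA_n(x_n^*+c_nu)$ tends to $0$ for $u>0$
and to $\infty$ for $u<0$. Proposition~\ref{prop:heavy}(2) gives
$pB_n(x_n^*+c_nu)\to\lambda\e^{-u}$.

Let $\alpha<\infty$. For $u<1$, \eqref{eq:window} and monotonicity give
$pA_n(ub_n)\to\infty$. For $u>1$, Proposition~\ref{prop:heavy} gives
$T_n(ub_n)\sim n\ov F(ub_n)\sim u^{-\alpha}B_n(x_n^*)\sim u^{-\alpha}/p_n^*$.

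(3) If $\alpha<\infty$, then $np\ov F(b_n)\sim p/p_n^*\to\infty$, so
$c_n\gg b_n$. Proposition~\ref{prop:heavy} yields
$pT_n(c_nu)\sim np\ov F(c_nu)\to u^{-\alpha}$ for $u>0$.

Let $\alpha=\infty$ and $\theta_*=h(y_cb_n)$. As $B_n$ has rate $\theta_*$ at
$x_n^*$, we have $pB_n(x_n^*+u/\theta_*)\to\infty$ for all $u$. Hence
$(d_n-x_n^*)\theta_*\to\infty$. Passing to subsequences, we may assume that
$\rho_n(d_n)\to\rho\in[\rho_c,\infty]$. Put $\theta=h(y(\rho)d_n)\sim1/c_n$ and
$x=d_n+u/\theta\sim d_n$.

If $\rho>\rho_c$, use $L=\epsilon_0d_n$. Then $T_n(x)\sim B_n(x)$ by
Proposition~\ref{prop:heavy}(3). If $\rho=\rho_c$, then
$\theta\sim\theta_*=O(b_n/n)$, so $(x-x_n^*)b_n/n\to\infty$, and
$T_n(x)\sim B_n(x)$ by Lemma~\ref{lem:cross}. In both cases $T_n$ has rate
$\theta$ at $d_n$ by Proposition~\ref{prop:heavy}(2), and Lemma~\ref{lem:quant}
applies.
\end{proof}

\begin{corollary}\label{cor:iff}
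Assume \HH\ with $\tau<1$, let $p\to\infty$, and allow arbitrary constants
$c_n$, $d_n$.
\begin{enumerate}
\item If $\alpha=\infty$, Gumbel convergence holds if and only if
$|\log(p/p_n^*)|\to\infty$.
\item If $\alpha<\infty$, Gumbel convergence holds if and only if
$np\ov F(b_n)\to0$, and Fr\'echet convergence holds if and only if
$np\ov F(b_n)\to\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:heavy} along subsequences on which $p/p_n^*$ converges in
$[0,\infty]$, recalling that $p_n^*\sim1/(n\ov F(b_n))$ if $\alpha<\infty$. None
of the laws $G$ is of Gumbel or Fr\'echet type, so necessity follows from the
convergence to types theorem. For sufficiency in (1), Lemma~\ref{lem:quant}
shows that the constants \eqref{eq:const} work for both $\lambda=0$ and
$\lambda=\infty$.
\end{proof}
Under \HH, therefore, Gumbel convergence holds for all $p\to\infty$ exactly when
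$\tau\ge1$.

\subsubsection{Block sums of a single walk}
As in \cite{MY}, cut one walk of length $n$ into $[n/r_n]$ blocks of length
$r_n$, where $1\ll r_n\ll n$. Our results apply along every subsequence on which
$r_n$ is strictly increasing, and hence to the whole sequence. Under \HH\ with
$\tau\ge1$, the largest block sum is asymptotically Gumbel for every such
$(r_n)$. For $\tau<1$ its limit is decided by the ratio $n/(r_np^*_{r_n})$.

\subsection{The exact range of Gumbel convergence with normal constants}
Theorem~4.1 of \cite{MY} uses the constants of a normal sample,
\begin{equation}\label{eq:normal}
c_n=\sqrt n/z_p\,,\qquad d_n=\sqrt n\,z_p\,,\qquad
z_p=\sqrt{2\log p}-\frac{\log\log p+\log4\pi}{2\sqrt{2\log p}}\,.
\end{equation}

\begin{theorem}\label{thm:normal}
Assume \HH\ with $\tau<1/2$, and $\E[|X|^{2+\delta}]<\infty$ for some
$\delta>\tau/(1-\tau)$. Let $p\to\infty$. Gumbel convergence holds with the
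constants \eqref{eq:normal} if and only if $p\ll p_n^*$.
\end{theorem}
\begin{proof}
\emph{Sufficiency.} We may decrease $\delta$ so that $\delta\le1$ and, if
$\alpha<\infty$, so that $\delta<(\alpha-2)/2$. We claim that
\begin{equation}\label{eq:An}
A_n(x)\sim\ov\Phi(x/\sqrt n)\qquad\text{if }\sqrt n\ll x\le(1+o(1))b_n\,.
\end{equation}
Put $a=x/n$. Since $b_n=n^{1/(2-\tau)+o(1)}$, we have $na^{2+\delta}\to0$. Next,
$\E[|X|^{2+\delta}\e^{aX};X\le L]$ is bounded. Only the range $(1/a,L]$ needs
attention. If $\alpha=\infty$, then $ay\le2g(y)/3$ there, as in
Lemma~\ref{lem:trunc}. If $\alpha<\infty$, then
$w_n(b_n)\sim(\alpha/2-1)\log n$, and by \eqref{eq:potter} this range
contributes at most $n^{\delta/2-(\alpha-2)/4+o(1)}\to0$.

As $L\ge1/a$, Taylor's formula gives
$\varphi:=\E[\e^{aX};X\le L]=1+a^2/2+O(a^{2+\delta})$. Likewise, the law
$\varphi^{-1}\e^{ay}\1(y\le L)F(dy)$ has mean $a+O(a^{1+\delta})$, variance
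$1+o(1)$ and bounded moments of order $2+\delta$. Give the steps this law. By
the Berry--Esseen inequality \cite[Chapter~V]{Pet}, $S_n$ is then within
Kolmogorov distance $O(n^{-\delta/2})$ of a normal variable with mean
$x+o(\sqrt n)$ and variance $n+o(n)$. The function $\e^{-a(y-x)}\1(y>x)$ has
total variation $2$, and $1/a\ll\sqrt n$. Hence
\[
A_n(x)=\varphi^n\e^{-ax}\Big(\frac{1+o(1)}{a\sqrt{2\pi n}}+O(n^{-\delta/2})\Big)\,.
\]
From $na^{2+\delta}\to0$ we get $\varphi^n\e^{-ax}\sim\e^{-x^2/(2n)}$ and
$a\sqrt n\ll n^{\delta/2}$. This proves \eqref{eq:An}.

If $p\ll p_n^*$, then \eqref{eq:An} and the proof of Theorem~\ref{thm:heavy}(1)
show that the constants found there satisfy
$p\ov\Phi((d_n+c_nu)/\sqrt n)\to\e^{-u}$. So do the constants
\eqref{eq:normal}. By the convergence to types theorem the two choices are
interchangeable.

\emph{Necessity.} By Corollary~\ref{cor:iff} we only have to exclude that
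$\alpha=\infty$ and $p/p_n^*\to\infty$ along a subsequence. Use the notation
from the proof of Theorem~\ref{thm:heavy}(3), and put $y=y(\rho)$. By
Proposition~\ref{prop:heavy}(2), $\log p\sim f_\rho(y)w_n(U_n(p))$. With
\eqref{eq:scale} this gives
\[
\frac{n\theta^2}{2\log p}\to\frac{(\tau y^{\tau-1})^2}{2\rho f_\rho(y)}\,.
\]
The limit is $0$ if $\tau=0$ or $\rho=\infty$. Otherwise
$\tau y^{\tau-1}=\rho(1-y)$, and the limit is $\rho(1-y)^2/(2f_\rho(y))<1$. So
$1/\theta$ is not equivalent to $\sqrt n/z_p$, and the convergence to types
theorem rules out \eqref{eq:normal}.
\end{proof}

\subsubsection{Examples}
Table~\ref{tab} follows from \eqref{eq:bn}, from $\log p_n^*\sim b_n^2/(2n)$,
and from $p_n^*\sim1/(n\ov F(b_n))$ for $\alpha<\infty$.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|l|}\hline
$\ov F(x)\sim$ & Critical number of walks\\\hline
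$cx^{-2}(\log x)^{-\beta}$, $\beta>1$ &
$p_n^*\sim2\beta c^{-1}(\frac12\log n)^\beta\log\log n$\\
$cx^{-\alpha}$, $\alpha>2$ &
$p_n^*\sim c^{-1}n^{\alpha/2-1}((\alpha-2)\log n)^{\alpha/2}$\\
$cx^\beta(\log x)^{\beta'}\exp(-\kappa(\log x)^\gamma)$, $\gamma>1$ &
$\log p_n^*\sim\kappa(\frac12\log n)^\gamma$\\
$cx^\beta\exp(-\kappa x^\tau)$, $0<\tau<1$ &
$\log p_n^*\sim\frac12(\rho_c\kappa)^{2/(2-\tau)}n^{\tau/(2-\tau)}$\\
$cx^\beta\exp(-\kappa x^\tau)$, $\tau\ge1$ & none: the limit is always Gumbel\\\hline
\end{tabular}
\medskip
\caption{Critical sequences for steps with mean $0$ and variance $1$.}\label{tab}
\end{table}

\begin{example}
Let $\ov F(x)\sim cx^\beta\exp(-\kappa x^\tau)$ with $0<\tau<1/2$, and let
$\E[|X|^3]<\infty$. We compute $p_n^*$ itself. Put
\[
b=(\rho_c\kappa n)^{1/(2-\tau)}\sim b_n\,,\qquad v=b^2/n\,,\qquad
C_n=cn(y_cb)^\beta(1-\tau/2)^{-1/2}\,,
\]
and consider $x=b+un/b$ with $u=O(\log n)$. By \eqref{eq:An},
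$A_n(x)\sim(2\pi v)^{-1/2}\e^{-v/2-u}$. By \eqref{eq:loc} and \eqref{eq:An},
whose proof also covers $n-1$ steps, we have for small $\delta>0$,
\[
B_n(x)\sim n\int_{|y/x-y_c|\le\delta}\ov\Phi\big((x-y)/\sqrt n\big)\,F(dy)\,.
\]
On this range $\kappa y^\tau+(x-y)^2/(2n)$ has an interior minimum at a point
$y\sim y_cb$. Its value is $v/2+\xi u+o(1)$, and the second derivative there is
$(1-\tau/2+o(1))/n$. Integration by parts and Laplace's method give
$B_n(x)\sim C_n\e^{-v/2-\xi u}$. By Lemma~\ref{lem:cross}, equating the two
expressions determines $x_n^*$ up to $o(n/b)$. With $D_n=C_n\sqrt{2\pi v}$ we
obtain
\[
x_n^*=b-\frac nb\Big(\frac{\log D_n}{1-\xi}+o(1)\Big)\,,\qquad
p_n^*\sim\sqrt{2\pi v}\;\e^{v/2}\,D_n^{-1/(1-\xi)}\,.
\]
\end{example}

\subsection{Related results}\label{sec:related}
Maxima of independent sums were studied before \cite{MY}. Gumbel limits for
light tails and exponentially growing $p$ go back to Ivchenko \cite{Iv}; see
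also Durrett \cite{Du}. The normal range was treated by Anderson, Coles and
H\"usler \cite{ACH} and Lebedev \cite{Le1}, and subexponential steps by Lebedev
\cite{Le2}. We know of no earlier classification of the limits over all growth
rates under a condition like \HH. A product of two Gumbel distribution functions
is known in hydrology as the two-component extreme value law \cite{RFV}.
Non-classical limits for triangular arrays of mixtures appear in Panov and
Morozova \cite{PM}.

The closest large deviation results are the following. For $\alpha<\infty$,
Proposition~\ref{prop:heavy} is not new in substance. It is covered by
S.V.~Nagaev \cite{SVN} under a moment condition of order $2+\delta$, and by
Berger, Birkner and Yuan \cite{BBY} in general. The latter also split $T_n$
according to the largest step, and they find a mixture of exponential and Pareto
overshoots. For Weibull-type tails, the function $f_\rho$ and its critical point
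are due to A.V.~Nagaev \cite{AVN}; see \cite{BKLP} for the logarithmic
asymptotics. The coexistence of the two scenarios near $b_n$ was analyzed for
the zero-range process in \cite{AGL}. Exact asymptotics on the whole axis are
given in \cite{Roz,BM1,EJU} under various smoothness and moment assumptions.
Where they apply, they offer another route to Proposition~\ref{prop:heavy}. For
classes of light tails and $x/n\to\infty$, exact asymptotics are in
\cite{BM2,BBC}.

Several devices in our proofs have known ancestors. Conditioning on a bounded
part of the steps, as in Proposition~\ref{prop:small}, is a variant of the
Bernoulli part decomposition \cite{McD}. Conditioning on all steps but a large
one is standard for a single big jump; see \cite{AL}. The first half of Case~2
in Proposition~\ref{prop:light} is the Gibbs conditioning principle \cite{Cs}.

\end{document}
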